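# Tournaments on eleven vertices are inducible by five voters: a proof without computer search

Claude

*Autonomous unpublished manuscript*

## Abstract

How long can an agenda be if five voters are to produce every pattern of pairwise majorities on it? Write $N(5)$ for the least order of a tournament that is not the majority relation of five linear orders. Chindelevitch and Harutyunyan proved $13 \le N(5) \le 22$ by exhaustive computation. We prove by hand that $N(5) \ge 12$. The previous proof of this bound examined about $9 \times 10^8$ tournaments. We also realize every tournament on $12$ vertices whose six largest out-degrees sum to at least $41$. This falls short of their theorem: our lower bound is weaker by one, and we do not reprove the upper bound. In our construction three voters handle two blocks of at most six alternatives, and two more correct the few arcs between the blocks that come out wrong.

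**Keywords:** majority voting; tournaments; McGarvey's theorem; bipartite permutation graphs

## 1. Introduction

Suppose that an odd number of voters each rank the same alternatives. Deciding every pair by majority gives a tournament, and by McGarvey (1953) a large enough electorate can produce any tournament. A committee of fixed size $k$ cannot. The least number of alternatives on which it fails is denoted $N(k)$.

For five voters, Chindelevitch and Harutyunyan (2026b) showed that
$$13 \le N(5) \le 22 .$$
Both inequalities come from computer searches, as does their earlier bound $N(5) \ge 12$ (Chindelevitch and Harutyunyan 2026a). Our aim was to replace these searches by arguments, and we have succeeded only for the earlier bound. **Neither $N(5) \ge 13$ nor $N(5) \le 22$ is proved here.** What we prove is self-contained and uses no computed result, not even for three voters.

We keep the terminology of those papers. A tournament $T$ is *$k$-inducible* if there are $k$ linear orders of its vertices such that, for every arc $u \to v$, more than half of them rank $u$ above $v$. Such a list of orders is a *witness*. The *margin* of an arc is the number of voters who agree with it minus the number who disagree. A witness for $T$ restricts to a witness for any subtournament. Reversing its orders gives a witness for the *converse* of $T$, in which all arcs are reversed.

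### 1.1 How the five voters divide the work

Take a vertex $z$, with out-neighbourhood $W$ and in-neighbourhood $U$. The three rankings
$$z\,W\,U, \qquad W\,U\,z, \qquad U\,z\,W$$
get every arc at $z$ right. If the blocks are small, their internal orders can be chosen to get the arcs inside them right too. Only the arcs from $U$ to $W$ are then wrong, and each loses by a single vote.

In a regular tournament on eleven vertices there are exactly ten such arcs. Two of them can be repaired where $W$ meets $U$ in the first two rankings. The rest are left to two further voters, who agree on these arcs and cancel elsewhere. A slightly more flexible choice of blocks handles tournaments that are not regular.

### 1.2 Contributions

1. **Every tournament on at most $11$ vertices is $5$-inducible** (Section 3.2). The statement was known. The contribution is a proof that can be checked by hand and that constructs the witness.
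2. **A sufficient condition for $5$-inducibility** (Section 3.1). Among other cases, it covers the tournaments on $12$ vertices whose six largest out-degrees sum to at least $41$ (Section 3.3).

### 1.3 Related work

The general construction of Stearns (1959), as refined by Fiol (1992), shows that five voters suffice for eight alternatives. Computations extended this to nine (Eggermont et al. 2013), ten (Bachmeier et al. 2019), and then eleven and twelve (Chindelevitch and Harutyunyan 2026a, 2026b).

Several of our ingredients are borrowed. Pairs of voters who cancel outside a chosen set of arcs go back to McGarvey (1953), Stearns (1959) and Erdős and Moser (1964). The arc sets available to such a pair are the partial orders of dimension at most two of Dushnik and Miller (1941). The closest earlier method is that of Bachmeier et al. (2019), who combine such pairs with one further voter, and who also substitute witnesses for blocks into a witness for the quotient. Lemma 2.3 collects standard facts about bipartite permutation graphs (Spinrad et al. 1987). Lemma 2.1 uses the description of three voters by three disjoint feedback arc sets, recalled by Brandt and Frank (2026). We add the repairs at the block boundaries and the counting argument that finds the blocks.

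Section 2 develops the tools for three voters and for two. Section 3 combines them, and Section 4 explains where the argument stops.

## 2. Preliminaries

Orders are written from best to worst. An order *ends with* a set $S$ if it ranks all of $S$ below all other vertices. We write $N^+(v)$ and $N^-(v)$ for the out- and in-neighbourhood of $v$, and we abbreviate small sets, so that $13$ means $\{1,3\}$.

### 2.1 Three voters

Up to isomorphism there is one strongly connected tournament on four vertices. We call it $Q$ and label its arcs
$$1\to2,\quad 1\to3,\quad 2\to3,\quad 2\to4,\quad 3\to4,\quad 4\to1 .$$

**Lemma 2.1 (prescribed endings).** *Let $S_1,S_2,S_3$ be disjoint, possibly empty, sets of vertices of a tournament $R$ on four vertices. Then $R$ has a witness $\rho_1,\rho_2,\rho_3$ in which each $\rho_i$ ends with $S_i$, except possibly when $R=Q$ and the non-empty sets form one of the families*
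$$\{13,\,24\},\qquad \{2,\,3,\,1\},\qquad \{2,\,3,\,14\}.$$

*Proof.* If $R$ is not strongly connected, it has at most one directed cycle, a triangle. Let $F_i$ be the set of arcs leaving $S_i$. These sets are disjoint, and each contains at most one arc of the triangle. If the triangle exists, distribute its remaining arcs so that each $F_i$ contains exactly one. Now $R-F_i$ is acyclic and has no arc leaving $S_i$, so it has a topological order $\rho_i$ ending with $S_i$. Each arc is opposed by at most one $\rho_i$.

For $Q$ we use the following two witnesses.

| witness I | ends with | witness II | ends with |
|---|---|---|---|
| $1234$ | $4,\ 34,\ 24^*,\ 234$ | $1234$ | $4,\ 34,\ 234$ |
| $2341$ | $1,\ 14,\ 134,\ 124^*$ | $2413$ | $3,\ 13,\ 134$ |
| $4123$ | $3,\ 2^*,\ 23,\ 123$ | $3412$ | $2,\ 12,\ 124$ |

In witness I the arc $2\to3$ is unanimous, so we may exchange $2$ and $3$ in any one order. A star marks an ending that needs this exchange. All starred sets contain $2$, so a disjoint family needs at most one exchange.

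Witness I lists every non-empty proper subset except $12$ and $13$, and the only disjoint sets sharing a row are $2$ and $3$. Thus, with its voters suitably numbered, it serves unless the family contains $12$, or $13$, or both $2$ and $3$. Witness II serves all those families apart from the three listed. $\blacksquare$

**Lemma 2.2 (prescribed favourites).** *Let $a$ and $b$ be distinct vertices of a tournament on at most six vertices. It has a three-voter witness in which voter $1$ ranks $a$ first and voter $2$ ranks $b$ first. The same holds with "last" in place of "first" in both conditions.*

*Proof.* The second statement follows from the first by taking the converse. For the first, we may add vertices until there are six, and assume $a\to b$ by symmetry. Let $R$ consist of the other four vertices. Among them, let $B$ be those that beat $b$ but not $a$, let $C$ be those that beat $a$ but not $b$, and let $D$ be those that beat neither.

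Choose partitions $B=B'\cup B''$ and $D=D'\cup D''$, and consider orders of the form
$$
\begin{aligned}
&a,\ \ R\setminus(C\cup D'),\ \ b,\ \ C\cup D';\\
&b,\ \ R\setminus(B'\cup D'),\ \ a,\ \ B'\cup D';\\
&R\setminus(B''\cup D''),\ \ a,\ \ B'',\ \ b,\ \ D''.
\end{aligned}
$$
Here $a$ beats $b$. A vertex of $R$ beats $a$ exactly when it lies outside $B\cup D$, and beats $b$ exactly when it lies outside $C\cup D$. So all arcs at $a$ and $b$ are right. It remains to find a witness for $R$ in which $\rho_1$ ends with $C\cup D'$, $\rho_2$ ends with $B'\cup D'$, and $\rho_3$ ends with $B''$ followed by $D''$.

Take $B'=B$ and $D''=D$. Lemma 2.1 finishes the proof unless $R=Q$ and $B,C,D$ give an exceptional family. In those cases we choose the partitions differently.

*The family is $\{13,24\}$.* If $D$ is empty, split $B$ into two singletons $B'$ and $B''$. The resulting family, $\{13,2,4\}$ or $\{24,1,3\}$, is not exceptional. Otherwise take $B'=B$ and $D'=D$. One of the two required endings is then all of $R$, and Lemma 2.1 supplies the other.

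*The family is $\{2,3,X\}$, where $X$ is $1$ or $14$.*

- If $D=X$, take $B'=B$ and $D'=D$. In witness II, the order $3412$ ends with $X\cup\{2\}$ and the order $2413$ ends with $X\cup\{3\}$.
- If $C=X$, take $B''=B$ and $D''=D$. Use witness I with $\rho_1=2341$, and with $\rho_3$ whichever of $4123$ and $4132$ ends with $D$.
- If $B=X$, take $B''=B$ and $D''=D$. Use witness II with $\rho_3$ whichever of $2413$ and $3412$ ends with $D$, and with $\rho_1$ the other. $\blacksquare$

### 2.2 Two voters

A bipartite graph with sides $U$ and $W$ is *$2$-inducible* if there are two orders of its vertices that both rank $u$ above $w$ for every edge $uw$, where $u\in U$ and $w \in W$, and that disagree on every other pair. Reversing both orders shows that the two sides play the same role.

A *caterpillar* is a path, its *spine*, with any number of leaves attached to its vertices. To *duplicate* a vertex is to add a new vertex with the same neighbours. The *interior* of an interval in a linear order is the interval without its first and last elements.

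**Lemma 2.3 (interval criterion).**

*(a) Suppose that one side of a bipartite graph is ordered so that the non-empty neighbourhoods of vertices on the other side are intervals, none contained in the interior of another. Then the graph is $2$-inducible.*

*(b) Disjoint union and duplication preserve $2$-inducibility.*

*(c) Caterpillars, and bipartite graphs with at most five edges, are $2$-inducible.*

*Proof.* For (b), place two disjoint graphs one after the other in the first order, and the other way round in the second. Place a duplicate just after its original in the first order and just before it in the second.

For (a), let $W$ be the ordered side. By (b) we may ignore isolated vertices of $U$. The hypothesis lets us order $U$ so that both endpoints of its intervals are non-decreasing. The first voter follows these orders of $U$ and $W$, putting each $u$ in the gap of $W$ just before its first neighbour. The second voter does the same with both orders reversed. If $w$ lies in the interval of $u$, both rank $u$ above $w$. Otherwise exactly one does.

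For (c), walk along the spine of a caterpillar. At a vertex of $W$ list that vertex, and at a vertex of $U$ list its neighbours off the spine. The neighbourhoods of vertices of $U$ are then intervals whose interior elements are leaves, so (a) applies. Finally, a connected bipartite graph with at most five edges is a caterpillar, a $4$-cycle, or a $4$-cycle with one pendant edge. The last two arise from paths by duplication. $\blacksquare$

## 3. Results

The *spider* is the tree formed by five paths of length two with a common end, its *centre*. It is the one exception in the following lemma, which connects the two halves of Section 2.

**Lemma 3.1 (two deletions).** *Let $G$ be a bipartite graph with at most ten edges, no component of which is the spider. Then $G$ can be made $2$-inducible by deleting a matching with at most two edges.*

*Proof.* At most one component has more than five edges, so by Lemma 2.3 we may assume that $G$ is connected.

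**Case 1: one side has at most four vertices.** Pad that side with isolated vertices to exactly four, called *points*. Regard the vertices on the other side as sets of points, with repetition allowed. Their sizes sum to at most $10$. To *trim* a set at a point is to remove the point from it. We may trim two different sets at two different points, and we seek an order $abcd$ of the points satisfying Lemma 2.3(a).

Call a set *large* if it has at least three points. Only large sets have an interior. In a uniformly random order, a given pair fails to be an interval with probability $1/2$. There are at most three large sets, which gives the following possibilities.

1. *No large set.* There are at most five pairs, so in some order at most two are not intervals. Trim these at different points.

2. *The large sets are one triple, or two unequal triples.* With one triple there are at most three pairs, and in some order at most one is not an interval. With two triples there are at most two pairs, and some order makes both intervals. Trim each triple by the rule
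$$abc\mapsto ab,\qquad abd\mapsto ab,\qquad acd\mapsto cd,\qquad bcd\mapsto cd .$$
Unequal triples lose different points. If some pair is not an interval, trim it at a point not yet used.

3. *The only large set has four points.* We trim it at $d$, leaving $abc$. The sets that still violate the criterion are $b$, $ac$, $ad$ and $bd$, and we call these *bad*. They are repaired by trimming at $b$, $c$, $a$ and $b$ respectively, never at $d$. In a random order a singleton is bad with probability $1/4$, and a pair with probability $1/2$. The singletons and pairs have total size at most $6$, so the expected number of bad sets is at most $6/4$. Some order therefore has at most one.

4. *The large sets are two equal triples, or a triple and a four-point set.* Let $d$ be the point outside the triple, and trim the four-point set, if present, at $d$. Order the other three points at random. A singleton is now bad with probability at most $1/3$, and a pair with probability at most $2/3$. Their total size is at most $4$, so some order has at most one bad set. Repair it as in item 3.

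5. *Two four-point sets.* The other sets have total size at most $2$. Put a pair at the beginning, or singletons at the ends. No trimming is needed.

6. *Three large sets.* There is at most one other set, a singleton, which we trim to the empty set. If at most two distinct triples occur, put their missing points at the ends. Otherwise name the points so that the triples are $abc$, $bcd$ and $abd$ and the singleton was not $d$. Then trim $abd$ at $d$.

**Case 2: both sides have at least five vertices.** Since $G$ is connected with at most ten edges, it is a tree or has exactly one cycle. Let $K$ be a longest path in the first case, and the cycle in the second.

A *branch* is a component of $G-V(K)$ with at least two vertices, together with the *root edge* joining it to its *base* on $K$. If there is a branch, then $K$ has at least four edges, so the branches have at most six edges in total. We use three observations.

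- Deleting a root edge detaches a tree with at most five edges, which is $2$-inducible.
- A branch with two edges, called a *twig*, becomes a leaf and an isolated vertex when its outer edge is deleted.
- Attaching a branch with at most three edges to an end of a spine gives a caterpillar again.

*Suppose that $G$ is a tree.* If there were three branches, they would be twigs and $K$ would have four edges. As $K$ is a longest path, all three would be based at its middle vertex, and $G$ would be the spider. So there are at most two branches. If no two share a base, delete their root edges. If two share a base $x$ and one is a twig, delete its outer edge and the root edge of the other. In the remaining case both have three edges, so $K$ has four and $G$ has no further edges. Maximality of $K$ then puts every vertex within distance two of $x$. The four neighbours of $x$ thus form a whole side, contrary to the assumption of Case 2.

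*Suppose that $K$ is a cycle.* With at most one branch, delete its root edge, if any, and a disjoint edge of $K$. With two branches at different bases $x$ and $y$, say the one at $x$ has at most three edges. Delete the root edge at $y$ and an edge of $K$ containing $x$ but not $y$. With two branches at the same base $x$ and at most five edges between them, one is a twig. Delete its outer edge and an edge of $K$ at $x$. In each case the component containing $V(K)$ becomes a caterpillar.

In all remaining cases the branches have six edges in total, so $K$ is a $4$-cycle with nothing else attached.

- If there are two branches with the same base, delete the root edge of a largest one.
- If there are three twigs, no two with adjacent bases, delete two outer edges.
- If there are three twigs, two with adjacent bases, delete the edge between those bases and the outer edge of the third twig.

In the first two cases, the component containing $V(K)$ arises from a caterpillar by duplicating a vertex of $K$. In the third it is a caterpillar. Lemma 2.3 completes the proof. $\blacksquare$

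### 3.1 Splits of cost at most ten give five voters

A *split* of a tournament is a partition of its vertices into sets $U$ and $W$, each of size at most six, and possibly one further vertex $z$. If $z$ is present, it must beat all of $W$ and at most one vertex of $U$. The *cost* of the split is the number of arcs from $U$ to $W$.

**Theorem 3.2.** *A tournament with a split of cost at most $10$ is $5$-inducible.*

*Proof.* Let $G$ be the bipartite graph formed by the arcs from $U$ to $W$. Take witnesses $\alpha_1,\alpha_2,\alpha_3$ for the subtournament on $U$ and $\beta_1,\beta_2,\beta_3$ for that on $W$, to be specified below using Lemma 2.2. Omitting $z$ if it is absent, start from
$$\pi_1=z\,\beta_1\,\alpha_1,\qquad \pi_2=\beta_2\,\alpha_2\,z,\qquad \pi_3=\alpha_3\,z\,\beta_3 .$$
We modify these orders to give one more supporter to each arc in a set $F$ of edges of $G$, changing no other comparison, in such a way that $G-F$ is $2$-inducible.

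If no component of $G$ is the spider, let $F$ be the matching of Lemma 3.1, with edges $u_iw_i$ for $1 \le i\le |F|$. Choose $\alpha_i$ to begin with $u_i$ and $\beta_i$ to end with $w_i$. These two vertices are adjacent in $\pi_i$, and we exchange them.

Otherwise let $F$ consist of the five edges at the centre $x$ of the spider, so that $G-F$ is a matching. The side opposite $x$ has at most one vertex $y$ not adjacent to $x$. If $x\in U$, let $\alpha_1$ begin with $x$, let $\beta_1$ begin with $y$ if $y$ exists, and move $x$ up five places in $\pi_1$. If $x\in W$, let $\beta_1$ end with $x$, let $\alpha_1$ end with $y$ if $y$ exists, and move $x$ down five places.

Let $\pi_4,\pi_5$ be two orders inducing $G-F$. If $z$ beats a vertex $u_0\in U$, insert $z$ immediately above $u_0$ in both. If $z$ is present and beats no vertex of $U$, put it first in $\pi_4$ and last in $\pi_5$. For $u\in U$ and $w\in W$, the margins are as follows.

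| arc | from $\pi_1,\pi_2,\pi_3$ | from $\pi_4,\pi_5$ |
|---|---|---|
| inside $U$ or inside $W$ | at least $1$ | $0$ |
| $w\to u$ | $1$ | $0$ |
| $u\to w$, in $F$ | $1$ | $0$ |
| $u\to w$, not in $F$ | $-1$ | $2$ |
| $z\to w$ | $1$ | $0$ or $2$ |
| $u\to z$ | $1$ | $0$ |
| $z\to u_0$ | $-1$ | $2$ |

Every total is positive. $\blacksquare$

### 3.2 Every tournament on eleven vertices is 5-inducible

**Theorem 3.3.** *If $T$ has $11$ vertices, then $T$ or its converse has a split of cost at most $10$. Consequently every tournament on at most $11$ vertices is $5$-inducible, and $N(5)\ge12$.*

*Proof.* Suppose that neither has such a split. This assumption is unchanged by taking the converse. Put $t(v)=|N^+(v)|-5$ and $t(S)=\sum_{v\in S}t(v)$. The values $t(v)$ sum to zero, and they change sign in the converse. Call a vertex *positive*, *negative* or *neutral* according to the sign of $t(v)$.

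The arcs leaving a set $W$ outnumber those entering it by $2t(W)$. Hence, if $|W|=r$, the number entering it is
$$\tfrac12\,r(11-r)-t(W). \tag{1}$$

**The out-degrees are nearly equal.** For $r=5$ or $6$, the set $W$ and its complement form a split of cost $15-t(W)$. Applying this to a five-element set $S$ and to its complement gives $|t(S)|\le4$. So there are at most four positive vertices, at most four negative ones, and at least three neutral ones. Padding the positive vertices to a five-element set with neutral ones gives
$$\sum_{t(v)>0}t(v)=\sum_{t(v)<0}|t(v)|\le4. \tag{2}$$

**Out-neighbourhoods have low totals.** Let $t(z)\in\{0,1,2\}$. Let $W$ be $N^+(z)$ with a vertex of least $t$-value removed, and let $U$ contain all vertices outside $W\cup\{z\}$. Then $r=|W|$ is $4$, $5$ or $6$, and we have a split. Exactly $r$ of the arcs counted in (1) come from $z$, so its cost is
$$\tfrac12\,r(9-r)-t(W)\le 10-t(W).$$
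Thus $t(W)\le-1$. In particular $W$ contains a negative vertex, so the removed vertex is negative too. We conclude that
$$z\text{ beats at least two negative vertices, and } t(N^+(z))\le-2. \tag{3}$$

**Every vertex has $|t(v)|\le2$.** Applying (3) to a neutral vertex shows that there are at least two negative vertices. By symmetry there are at least two positive ones. By (2), $|t(v)|\le3$ for all $v$.

Suppose that $t(v)=-3$. There is then exactly one other negative vertex $v'$, and $t(v')=-1$. Each neutral vertex $z$ beats both $v$ and $v'$. Since $t(N^+(z)\setminus\{v\})\le-1$, its other three out-neighbours are neutral. The neutral vertices therefore induce a tournament with all out-degrees equal to $3$, so there are seven of them. All seven beat $v'$, whose in-degree is $6$, which is impossible. Taking the converse excludes $t(v)=3$.

**A double count.** Now (3) holds for every non-negative vertex. For a negative vertex $z$, applying (3) in the converse gives $t(N^-(z))\ge2$, and hence
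$$t(N^+(z))=-t(z)-t(N^-(z))\le|t(z)|-2 .$$
Summing over all eleven vertices and using (2), we obtain
$$\sum_z t(N^+(z))\le-22+4=-18 .$$
On the other hand, each vertex $v$ has $5-t(v)$ in-neighbours, so
$$\sum_z t(N^+(z))=\sum_v t(v)\bigl(5-t(v)\bigr)=-\sum_v t(v)^2\ge-2\sum_v|t(v)|\ge-16 .$$
This contradiction proves the first statement. The second follows from Theorem 3.2, since $5$-inducibility passes to converses and to subtournaments. $\blacksquare$

As an example, take the Paley tournament on $\mathbb{Z}_{11}$, where $i\to j$ when $j-i\in\{1,3,4,5,9\}$. With $z=0$ and $W=N^+(0)$, the graph $G$ is a cycle of length ten. Deleting the edge that corresponds to $10\to3$ leaves a path, and the construction gives the witness
$$
\begin{aligned}
\pi_1&=(0,1,4,5,9,10,3,8,2,6,7), & \pi_4&=(0,2,3,7,5,8,1,6,9,10,4),\\
\pi_2&=(9,3,1,4,5,6,7,10,8,2,0), & \pi_5&=(10,6,4,8,9,7,1,2,5,3,0).\\
\pi_3&=(2,7,8,6,10,0,5,3,4,9,1),
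\end{aligned}
$$

### 3.3 Some tournaments on twelve vertices

**Corollary 3.4.** *A tournament on $12$ vertices whose six largest out-degrees sum to at least $41$ is $5$-inducible.*

*Proof.* Let $W$ consist of those six vertices and $U$ of the others. At least $41-15=26$ of the $36$ arcs between the two sets leave $W$. The split therefore has cost at most $10$. $\blacksquare$

## 4. Discussion and open problems

Theorem 3.2 is too weak for balanced tournaments on twelve vertices. If all out-degrees are $5$ or $6$, a split without $z$ costs at least $15$. A split with $z$ costs at most $10$ only if $z$ beats at least five of the six vertices of out-degree $6$.

Nor can ten be replaced by twelve in Lemma 3.1. Subdividing every edge of $K_4$ gives a bipartite graph with twelve edges and no $4$-cycle. After any two deletions it still has an induced cycle of length at least six, which a bipartite permutation graph cannot have.

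**Open problem 1.** *Prove $N(5)\ge13$ without computer search, for instance by finding a third repair that the first three voters can always make.*

Our method only constructs witnesses, so it gives no upper bound. The best bound we know that avoids a search over profiles is $N(5)\le38$, obtained by counting in Chindelevitch and Harutyunyan (2026a).

**Open problem 2.** *Prove without computer search that some tournament on at most $22$ vertices is not $5$-inducible.*
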